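\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\title[Rates of Nearby Access Structures]{Information Rates of Access Structures That Differ in Few Qualified Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The access structure on a king and $n$ pawns is obtained from an ideal access structure by making one more set qualified. Metcalf-Burton showed that its information rate is $\frac{n-1}{2n-3}$, which tends to $\frac12$. We ask how much changing $d$ sets can cost in perfect secret sharing. We show that adding $d$ qualified sets to a suitable ideal access structure lowers the information rate to $O(d^{-1/6})$, where the earlier results known to us give $O(1/\log d)$. Farr\`as, Ribes-Gonz\'alez and Ricci proved that changing $d$ sets in any access structure changes the reciprocal of the rate by at most $d$. Starting from structures that are not ideal, we obtain a change of $\Omega(d/\log d)$, so their bound is tight up to a logarithmic factor. We also improve their bound to $\lfloor d/2\rfloor+1$, which is best possible for $1\le d\le 3$.
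\end{abstract}

\maketitle

\section{Background and Motivation}

We use the model of \cite{Csirmaz, MB}. An {\it access structure} on a finite set $P$ of participants is a family $\Gamma$ of subsets of $P$ that is closed under supersets, contains $P$, and does not contain $\emptyset$. Its members are called {\it qualified}, and the other subsets of $P$ {\it unqualified}. We do not require every participant to lie in a minimal qualified set.

A {\it (perfect) secret sharing scheme} $\Sigma$ for $\Gamma$ consists of jointly distributed random variables with finite ranges: a secret $S$ with $H(S)>0$, and a share for each participant. Identifying participants with their shares, we require the following for $X\subseteq P$.
\begin{itemize}
\item $H(S|X)=0$ when $X$ is qualified.
\item $H(S|X)=H(S)$ when $X$ is unqualified.
\end{itemize}
The {\it information rate} of $\Sigma$ is $H(S)/\max_{x\in P}H(x)$. The supremum of this quantity over all schemes for $\Gamma$, linear or not, is the information rate $\rho(\Gamma)$. Its reciprocal $\sigma(\Gamma)=1/\rho(\Gamma)$ is the {\it information ratio}. Rates never exceed one, and $\Gamma$ is {\it ideal} if it has a scheme of rate one.

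The {\it king and $n$ pawns} structure $\Gamma_n$ has as its minimal qualified sets the pairs $\{k,p_i\}$ and the set $\{p_1,\dots,p_n\}$. Metcalf-Burton \cite{MB} proved that
\begin{equation}\label{eq:MB}
\rho(\Gamma_n)=\frac{n-1}{2n-3}\qquad(n\ge2).
\end{equation}
If the set of all pawns is declared unqualified, the structure becomes ideal: to share a bit $s$, give a random bit $r$ to the king and $s+r$ to every pawn. So a decision about one of the $2^{n+1}$ sets can nearly halve the information rate. We study how far this effect goes when more sets are changed.

The {\it distance} between two access structures on $P$ is the number of subsets of $P$ that are qualified in exactly one of them. All subsets are counted, whether minimal or not. For $d\ge1$ put
\begin{align*}
\rho_d&=\inf\{\rho(\Gamma') : \Gamma' \text{ is within distance $d$ of an ideal structure}\},\\
\Delta_d&=\sup\{|\sigma(\Gamma)-\sigma(\Gamma')| : \Gamma,\Gamma' \text{ are at distance at most } d\}.
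\end{align*}
The number of participants is unrestricted in both definitions.

Farr\`as, Ribes-Gonz\'alez and Ricci \cite{FRR} proved that $\Delta_d\le d$, which gives $\rho_d\ge\frac1{d+1}$, and they noted that their bound is sharp at distance one. Indeed, (\ref{eq:MB}) gives $\Delta_1=1$ and $\rho_1=\frac12$. For large $d$, the best examples we know of come from general bounds on share size. Every structure on $n$ participants is within distance $2^n$ of an ideal one, and Williamson \cite{Williamson}, improving on Csirmaz \cite{Csirmaz}, constructed structures with $\sigma=\Omega(n)$. This gives $\rho_d=O(1/\log d)$ and $\Delta_d=\Omega(\log d)$, leaving an exponential gap. The result (\ref{eq:MB}) has been extended in other directions, to bipartite structures \cite{FMPV, CMP} and to matroid ports with one additional participant \cite{HC}.

In this paper we show that $\rho_d$ decays polynomially, we determine $\Delta_d$ up to a logarithmic factor, and we find both quantities exactly for $d=2$ and $d=3$. In particular $\Delta_d=d$ if and only if $d\le2$. We do not determine the exact order of either quantity.

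Several ingredients come from earlier work. The trade-off between a king's share and the pawns' shares is due to Metcalf-Burton \cite{MB}, and Csirmaz, Mat\'u\v{s} and Padr\'o \cite{CMP} iterated it along the steps of a bipartite structure. Lemmas \ref{la:vertex} and \ref{la:two} are trade-offs of this kind. Layered graphs with many unique paths were used by Hesse \cite{Hesse}, Coppersmith and Elkin \cite{CE}, and Abboud and Bodwin \cite{AB} to study shortcuts and sparse subgraphs, and our graph $G_m$ is a standard example of this type. The proof of Lemma \ref{la:chain} is Csirmaz's argument from \cite{Csirmaz}. Our upper bound on $\Delta_d$ refines the construction of \cite{FRR} by treating the changed sets in pairs.

\section{Results}

We prove three theorems.

\begin{thm}\label{main}
For every $m\ge2$ there are an ideal access structure $\Gamma$ on $2m^6$ participants and an access structure $\Gamma'\supseteq\Gamma$ at distance $m^6$ from it such that
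\begin{equation*}
\frac1{m+1}\le\rho(\Gamma')\le\frac2{m-1}.
\end{equation*}
Consequently $\rho_d=O(d^{-1/6})$.
\end{thm}

\begin{thm}\label{jump}
Let $n\ge1$ and $d=4^n$. There are access structures $\Gamma\subseteq\Gamma'$ on $2d+4n+1$ participants, at distance $d$, such that
\begin{equation*}
\sigma(\Gamma)\le\left\lceil\frac{d-1}{3n}\right\rceil
\qquad\text{and}\qquad
\sigma(\Gamma')\ge\frac{2d}{4n+1}.
\end{equation*}
Consequently $\Delta_d=\Omega(d/\log d)$ as $d\to\infty$ through all integers.
\end{thm}

\begin{thm}\label{small}
For every $d\ge1$,
\begin{equation*}
\Delta_d\le\lfloor d/2\rfloor+1
\qquad\text{and}\qquad
\rho_d\ge\frac1{\lfloor d/2\rfloor+2}.
\end{equation*}
Both inequalities are equalities for $d\le3$.
\end{thm}

We write $XY$ for $X\cup Y$ and $X-x$ for $X\setminus\{x\}$, and we omit braces around single elements. Given a scheme, let $h(X)=H(X)/H(S)$ and $h(X|Y)=h(XY)-h(Y)$ for $X,Y\subseteq P\cup\{S\}$. The quantity $h(X|Y)$ is nonnegative, is subadditive in $X$, and does not increase when $Y$ is enlarged. Expanding the definition gives
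\begin{equation}\label{eq:swap}
h(X|Y)-h(X|YZ)=h(Z|Y)-h(Z|XY).
\end{equation}
Taking $Z=\{S\}$, we get
\begin{equation}\label{eq:pivot}
h(x|Y)=h(x|YS)+1\quad\text{if $Y$ is unqualified and $Yx$ is qualified.}
\end{equation}

We use two standard ways of building schemes.
\begin{itemize}
\item Let the secret be a nonzero linear form in independent uniform elements of a finite field, and let each share be a list of linear forms in these elements. A set of participants determines the secret if its forms span it, and is independent of it otherwise. So if $P$ determines the secret, we have a scheme for some access structure.
\item Sharing one secret under several schemes, with independent randomness, gives a scheme for the union of their access structures.
\end{itemize}

In Theorems \ref{main} and \ref{jump} we pass from $\Gamma$ to $\Gamma'$ as follows.

\begin{la}\label{la:add}
Let $A_1,\dots,A_d$ be distinct nonempty maximal unqualified sets of $\Gamma$. Then $\Gamma'=\Gamma\cup\{A_1,\dots,A_d\}$ is an access structure at distance $d$ from $\Gamma$, and each $A_i$ is a minimal qualified set of $\Gamma'$.
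\end{la}

\begin{proof}
The proper supersets of $A_i$ lie in $\Gamma$, so $\Gamma'$ is closed under supersets. A proper subset of $A_i$ is unqualified in $\Gamma$ without being maximal, so it is not in $\Gamma'$.
\end{proof}

To prove Theorem \ref{main} we place a king at each vertex of a graph and assign a path to each pawn. Let $G$ be a finite acyclic directed graph without multiple edges, with vertex set $V$. The participants are the kings $K=\{k_v : v\in V\}$ and a set $Q$ of pawns. Each pawn $p$ has a {\it route}, which is a directed path in $G$ with $|p|\ge1$ vertices. We assume the following.
\begin{itemize}
\item[(R1)] Every vertex lies on some route.
\item[(R2)] The routes of different pawns have no edge in common.
\item[(R3)] If $v$ lies on a route, then $G$ has only one directed path from the first vertex of that route to $v$.
\end{itemize}
Let $C_v$ be the set of pawns $p$ such that $v$ is reachable in $G$ from the first vertex of the route of $p$, where a vertex is reachable from itself. Thus $C_v$ contains every pawn whose route contains $v$, and $C_u\subseteq C_v$ for every edge $u\to v$. Put
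\begin{equation*}
A_v=(K-k_v)\cup C_v.
\end{equation*}

We define $\Gamma_G$ by a scheme over $\mathbb{Z}_2$. The secret $s$ and the bits $r_v$, $v\in V$, are independent and uniform. The king $k_v$ receives $r_v$, and the pawn $p$ receives
\begin{equation*}
s+\sum_{v\,:\,p\in C_v}r_v.
\end{equation*}
Let $\Gamma_G$ consist of the sets that determine $s$. Each share is one bit, so $\Gamma_G$ is ideal.

\begin{la}\label{la:max}
Each $A_v$ is a maximal unqualified set of $\Gamma_G$.
\end{la}

\begin{proof}
Flipping both $s$ and $r_v$ changes no share in $A_v$, so $A_v$ is unqualified. A pawn outside $C_v$ can recover $s$ with the help of $K-k_v$. Any pawn can recover $s$ with the help of $K$, and $C_v\neq\emptyset$ by (R1). Hence adding any participant to $A_v$ gives a qualified set.
\end{proof}

By Lemma \ref{la:add},
\begin{equation*}
\Gamma'_G=\Gamma_G\cup\{A_v : v\in V\}
\end{equation*}
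is an access structure at distance $|V|$ from $\Gamma_G$. When $G$ is a single vertex and there are $n\ge2$ pawns, $\Gamma'_G$ is $\Gamma_n$.

Fix any scheme for $\Gamma'_G$. For $p\in C_v$ define
\begin{equation*}
g(p,v)=h(p\,|\,A_v-p).
\end{equation*}
Since $A_v$ is a minimal qualified set, (\ref{eq:pivot}) gives
\begin{equation}\label{eq:g}
h(p\,|\,(A_v-p)S)=g(p,v)-1.
\end{equation}
In particular $1\le g(p,v)\le h(p)$. The next lemma says that $g$ drops by one at each step of a route, apart from an error. The errors of all the routes entering $v$ are charged together to the single king $k_v$.

\begin{la}\label{la:vertex}
Let $p_1,\dots,p_N$ be the pawns whose routes contain an edge entering $v$, and let $u_i$ be the vertex before $v$ on the route of $p_i$. Then
\begin{equation*}
\sum_{i=1}^N\bigl(g(p_i,v)-g(p_i,u_i)+1\bigr)\le h(k_v)+1.
\end{equation*}
\end{la}

\begin{proof}
The vertices $u_i$ are distinct by (R2), and $p_i\in C_{u_i}$. We claim that $p_i\notin C_{u_j}$ for $j\ne i$. Otherwise there is a path from the first vertex of the route of $p_i$ to $u_j$. Appending the edge $u_j\to v$ gives a path to $v$ whose last edge is not $u_i\to v$, contrary to (R3).

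Put $Z=\{k_v,S\}$ and $D_0=K-k_v$, and for $1\le i\le N$ put
\begin{equation*}
D_i=D_{i-1}\cup C_{u_i},\qquad E_i=D_i-p_i.
\end{equation*}
By the claim and the inclusions $C_{u_i}\subseteq C_v$, we have
\begin{equation*}
D_{i-1}\subseteq E_i\subseteq A_v-p_i .
\end{equation*}
The set $E_iZ$ contains all the kings, the pawns of $C_{u_i}-p_i$, and the secret. It therefore contains $(A_{u_i}-p_i)S$. Using (\ref{eq:g}) we obtain
\begin{equation*}
g(p_i,v)\le h(p_i|E_i)
\qquad\text{and}\qquad
g(p_i,u_i)-1\ge h(p_i|E_iZ).
\end{equation*}
Subtracting and applying (\ref{eq:swap}) gives
\begin{align*}
g(p_i,v)-g(p_i,u_i)+1
&\le h(p_i|E_i)-h(p_i|E_iZ)\\
&=h(Z|E_i)-h(Z|D_i)\\
&\le h(Z|D_{i-1})-h(Z|D_i).
\end{align*}
The sum over $i$ telescopes and is at most $h(Z)\le h(k_v)+1$.
\end{proof}

\begin{thm}\label{total}
Under assumptions {\rm(R1)--(R3)}, every scheme for $\Gamma'_G$ satisfies
\begin{equation*}
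\sum_{v\in V}h(k_v)+\sum_{p\in Q}h(p)\ge\sum_{p\in Q}|p|-|V|.
\end{equation*}
\end{thm}

\begin{proof}
Sum Lemma \ref{la:vertex} over all $v\in V$. The right side becomes $\sum_v h(k_v)+|V|$. On the left there is one term for each edge of each route. If the route of $p$ runs from $a$ to $b$, its terms add up to
\begin{equation*}
g(p,b)-g(p,a)+|p|-1\ge|p|-h(p).
\end{equation*}
Summing over $p$ and rearranging proves the theorem.
\end{proof}

We now need many long routes on few vertices. For $m\ge2$ let $G_m$ have the vertex set
\begin{equation*}
V=\{0,\dots,m-1\}\times\mathbb{Z}_{m^2}\times\mathbb{Z}_{m^3}.
\end{equation*}
We call the first coordinate of a vertex its {\it layer}. For $t<m-1$ and $0\le i<m$ there is an edge with {\it label} $i$ from $(t,x,y)$ to $(t+1,x+i,y+i^2)$. There is one pawn for each triple $(x,y,i)$ with $x\in\mathbb{Z}_{m^2}$, $y\in\mathbb{Z}_{m^3}$ and $0\le i<m$. Its route consists of the vertices
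\begin{equation*}
(t,\;x+ti,\;y+ti^2),\qquad 0\le t<m.
\end{equation*}
So there are $m^6$ kings and $m^6$ pawns, and every route has $m$ vertices.

\begin{la}\label{la:routes}
These routes satisfy {\rm(R1)--(R3)}.
\end{la}

\begin{proof}
The routes with $i=0$ cover $V$. An edge determines its label, and hence the route containing it. This proves (R1) and (R2).

For (R3), consider a path from $(0,x,y)$ to $(t,x+ti,y+ti^2)$ with labels $i_1,\dots,i_t$. Then
\begin{equation*}
\sum_j i_j\equiv ti \pmod{m^2},\qquad \sum_j i_j^2\equiv ti^2\pmod{m^3}.
\end{equation*}
In each congruence both sides are nonnegative and smaller than the modulus, so they are equal. Therefore $\sum_j(i_j-i)^2=ti^2-2ti^2+ti^2=0$, and every label is $i$.
\end{proof}

The following scheme shows that Theorem \ref{total} gives the right order of magnitude for $G_m$.

\begin{la}\label{la:scheme}
$\rho(\Gamma'_{G_m})\ge\frac1{m+1}$.
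\end{la}

\begin{proof}
Translations of the last two coordinates preserve $G_m$ and permute the routes. Hence $|C_v|$ has a common value $c_t\ge1$ for all $v$ in layer $t$. Let $\Theta_t$ consist of the sets that contain all kings outside layer $t$, all but at most one of the kings in layer $t$, and at least $c_t$ pawns. Then $A_v\in\Theta_t$ for every $v$ in layer $t$.

We check that $\Theta_t\subseteq\Gamma'_{G_m}$. A set $X\in\Theta_t$ contains $K-k_v$ for some $v$ in layer $t$. If $X$ has a pawn outside $C_v$, then $X\in\Gamma_{G_m}$. If not, $X$ contains all $c_t$ pawns of $C_v$, and so $X\supseteq A_v$. Thus
\begin{equation*}
\Gamma'_{G_m}=\Gamma_{G_m}\cup\Theta_0\cup\dots\cup\Theta_{m-1}.
\end{equation*}

Take a uniform secret in the field with $2^\ell>m^6$ elements. For $\Gamma_{G_m}$, share its $\ell$ bits separately. The structure $\Theta_t$ imposes threshold conditions on three disjoint groups of participants. To realize it, split the secret into three random summands, and share one summand in each group by Shamir's threshold scheme \cite{Shamir}. Each of these $m+1$ schemes gives $\ell$ bits to each participant, and together they realize the union.
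\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\Gamma=\Gamma_{G_m}$ and $\Gamma'=\Gamma'_{G_m}$. By Theorem \ref{total} and Lemma \ref{la:routes}, in any scheme for $\Gamma'$ the values $h(x)$ of the $2m^6$ participants add up to at least $m^7-m^6$. One of them is therefore at least $(m-1)/2$, and so $\rho(\Gamma')\le 2/(m-1)$. Lemma \ref{la:scheme} supplies the other inequality. For the bound on $\rho_d$, take $m=\lfloor d^{1/6}\rfloor$.
\end{proof}

We turn to Theorem \ref{jump}. Here we construct a scheme in which a few kings divide about $d$ units of information among themselves with little waste. After $d$ sets are added, the same kings will need $2d$ units.

Let $d=4^n$ and $c=\lceil (d-1)/(3n)\rceil$. List the words of $\{1,2,3,4\}^n$ as $w(1),\dots,w(d)$, and write $w_i(t)$ for the $i$th letter of $w(t)$. The set $K$ of kings now consists of $k_0$ and of $k_{i,a}$ for $1\le i\le n$ and $1\le a\le4$. The pawns are $p_1,\dots,p_{2d}$. Put
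\begin{equation*}
X_t=\{k_{i,a} : a\ne w_i(t)\},\qquad B_j=\{p_1,\dots,p_j\},
\end{equation*}
so that $|X_t|=3n$ and $B_0=\emptyset$.

For a prime $q$, let $r_0,\dots,r_d$ be independent and uniform in $\mathbb{Z}_q$. The secret is $r_0+\dots+r_d$, and the shares are as follows.
\begin{itemize}
\item The pawn $p_j$ receives $r_0+\dots+r_{\lfloor j/2\rfloor}$.
\item The king $k_0$ receives $r_0$.
\item The king $k_{i,a}$ receives $c$ linear forms in the variables $r_t$ with $t\ge1$ and $w_i(t)=a$.
\end{itemize}

\begin{la}\label{la:hall}
For large $q$, the coefficients of these linear forms can be chosen so that all are nonzero and, for each $1\le t\le d$, the shares of $X_t$ determine every $r_u$ with $u\notin\{0,t\}$.
\end{la}

\begin{proof}
Fix $t$. Join each index $u\notin\{0,t\}$ to the kings $k_{i,w_i(u)}$ for which $w_i(u)\ne w_i(t)$. These are the kings in $X_t$ whose forms may involve $r_u$, and there is at least one of them. Let each $u$ divide one unit of weight equally among its neighbors.

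Rename the letters in each position so that $w(t)=(4,\dots,4)$. Permuting the positions, or the letters $1,2,3$, preserves the weighted bipartite graph, and these symmetries act transitively on $X_t$. So every king in $X_t$ receives weight $(d-1)/(3n)\le c$. It follows that every set $U$ of indices has at least $|U|/c$ neighbors. By Hall's theorem we can match the $d-1$ indices to distinct forms, each index to a form held by one of its neighbors.

Regard the coefficients as indeterminates. The matched forms are $d-1$ forms in the $d-1$ variables $r_u$, $u\notin\{0,t\}$. Their determinant is a nonzero polynomial over $\mathbb{Z}_q$, since we can specialize the form matched to $u$ to be $r_u$. Multiply these determinants, for all $t$, and all the indeterminates. The product is a nonzero polynomial whose degree does not depend on $q$. When $q$ exceeds the degree, the product is nonzero at some point, and that point gives the required coefficients.
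\end{proof}

Fix such coefficients, and let $\Gamma$ consist of the sets that determine the secret. The set $K$ determines every $r_u$, so it is qualified. Every share consists of at most $c$ field elements, so $\sigma(\Gamma)\le c$. For $1\le t\le d$ put
\begin{equation*}
A_t=X_t\cup\{k_0\}\cup B_{2t-1}.
\end{equation*}
No share in $A_t$ involves $r_t$, so $A_t$ is unqualified. On the other hand, $A_t$ determines every $r_u$ with $u\ne t$. A participant outside $A_t$ is either a king $k_{i,w_i(t)}$ or a pawn $p_j$ with $j\ge2t$, and holds a form in which $r_t$ has a nonzero coefficient. Hence $A_t$ is a maximal unqualified set. By Lemma \ref{la:add}, the structure $\Gamma'=\Gamma\cup\{A_1,\dots,A_d\}$ is at distance $d$ from $\Gamma$.

\begin{la}\label{la:chain}
Every scheme for $\Gamma'$ satisfies $h(K)\ge2d$.
\end{la}

\begin{proof}
Put $Y_{2t-1}=X_t\cup\{k_0\}$ and $Y_{2t}=X_t$. For $j\in\{2t-1,2t\}$, the set $Y_jB_{j-1}$ is a proper subset of $A_t$, so it is not in $\Gamma'$. The set $Y_jB_j$ is in $\Gamma'$. For $j=2t-1$ this holds because it equals $A_t$. For $j=2t$ it already lies in $\Gamma$: in the scheme defining $\Gamma$, the kings $X_t$ and the pawn $p_1$ determine all $r_u$ with $u\ne t$, and $p_{2t}$ then supplies $r_t$.

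Now take any scheme for $\Gamma'$. Since $K$ contains $Y_j$ and determines $S$, equations (\ref{eq:swap}) and (\ref{eq:pivot}) give
\begin{align*}
h(K|B_{j-1})-h(K|B_j)
&=h(p_j|B_{j-1})-h(p_j|B_{j-1}K)\\
&\ge h(p_j|B_{j-1}Y_j)-h(p_j|B_{j-1}Y_jS)=1.
\end{align*}
Summing over $1\le j\le2d$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jump}]
We have seen that $\sigma(\Gamma)\le c$. There are $4n+1$ kings, so Lemma \ref{la:chain} gives $\sigma(\Gamma')\ge2d/(4n+1)$. Hence for $d=4^n$,
\begin{equation*}
\Delta_d\ge\frac{2d}{4n+1}-\frac d{3n}-1=\Bigl(\frac13-o(1)\Bigr)\frac d{\log_2d}.
\end{equation*}
Since $\Delta_d$ is nondecreasing, $\Delta_d=\Omega(d/\log d)$ for general $d$.
\end{proof}

It remains to prove Theorem \ref{small}. To combine a scheme for $\Gamma$ with other schemes, we first make its secret uniform.

\begin{la}\label{la:uniform}
For every $\Gamma$ and every $c>\sigma(\Gamma)$ there are $\ell\ge1$ and a scheme for $\Gamma$ whose secret is uniform on $\mathbb{Z}_2^\ell$ and whose shares have entropy at most $c\ell$ bits.
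\end{la}

\begin{proof}
Take a scheme with $H(x)<cH(S)$ for all $x\in P$. Reconstruction and privacy depend only on the conditional distribution of the shares given each possible secret. By continuity we may therefore assume that the distribution $\mu$ of the secret has rational probabilities.

Let $N$ be a large multiple of their denominators. There are $2^{NH(S)-o(N)}$ sequences of $N$ secrets with empirical distribution $\mu$. Identify $\mathbb{Z}_2^\ell$ with a set of such sequences, where $\ell=NH(S)-o(N)$. Choose a sequence uniformly from this set and share its entries with independent randomness. This is a scheme for $\Gamma$. The distributions of the $N$ pieces received by $x$ average to the original distribution of the share of $x$. By subadditivity and concavity of entropy, the new share has entropy at most $NH(x)$, which is less than $c\ell$ for large $N$.
\end{proof}

\begin{la}\label{la:pairs}
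If $\Gamma,\Gamma'$ are access structures on $P$ with $|\Gamma'\setminus\Gamma|=a$ and $|\Gamma\setminus\Gamma'|=b$, then
\begin{equation*}
\sigma(\Gamma')\le\sigma(\Gamma)+\lceil a/2\rceil+\lceil b/2\rceil.
\end{equation*}
\end{la}

\begin{proof}
Let $c>\sigma(\Gamma)$ and take the scheme of Lemma \ref{la:uniform}. Below, the secret $s$ and all random strings are independent and uniform in $\mathbb{Z}_2^\ell$.

We first realize $\Gamma\cap\Gamma'$. Arrange the sets of $\Gamma\setminus\Gamma'$ in $\lceil b/2\rceil$ pairs $(U_i,U_i')$, repeating a set if necessary. For each pair choose random strings $z_i$ and $r_i$. Give $z_i$ to the participants outside $U_i\cup U_i'$, give $r_i$ to those in $U_i\setminus U_i'$, and give $z_i+r_i$ to those in $U_i'\setminus U_i$. These strings reveal nothing about $z_i$ to a subset of $U_i$ or of $U_i'$, and they reveal $z_i$ to every other set. Then share $s+\sum_iz_i$ by the scheme for $\Gamma$.

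A set in $\Gamma\cap\Gamma'$ is contained in no $U_i$ or $U_i'$, so it recovers $s$. For a set outside $\Gamma$, the shares from the scheme for $\Gamma$ are independent of $s$ and all the $z_i,r_i$, so the set learns nothing about $s$. For a set in $\Gamma\setminus\Gamma'$, one of the $z_i$ masks $s$. So we have realized $\Gamma\cap\Gamma'$.

Next arrange the sets of $\Gamma'\setminus\Gamma$ in $\lceil a/2\rceil$ pairs. For each pair $(A,A')$ we share $s$ so that the qualified sets are the supersets of $A$ and the supersets of $A'$. If one of the two sets contains the other, split $s$ into random summands, one for each member of the smaller set. Otherwise give a random string to each member of $A\cap A'$, and let $z$ be the sum of these strings. Split $s+z$ into random summands among $A\setminus A'$, and independently among $A'\setminus A$.

The union of all these structures with $\Gamma\cap\Gamma'$ is $\Gamma'$. Each pair, of either kind, adds at most $\ell$ bits to any share. Letting $c$ decrease to $\sigma(\Gamma)$ finishes the proof.
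\end{proof}

For sharpness at distance two, take kings $k_1,k_2$ and a set $Q$ of $2n+1$ pawns, where $n\ge1$. Let $\Lambda_n$ consist of the sets that contain $k_1$, or contain $k_2$ and at least $n+1$ pawns. This structure is ideal: give $s$ to $k_1$, give a random field element $r$ to $k_2$, and share $s+r$ among the pawns with threshold $n+1$. In $\Lambda_n$ the set $\{k_1\}$ is minimal qualified and $Q$ is maximal unqualified. Making $\{k_1\}$ unqualified and $Q$ qualified gives an access structure $\Lambda'_n$ at distance two from $\Lambda_n$.

\begin{la}\label{la:two}
$\sigma(\Lambda'_n)\ge\frac{3n-1}{n+2}$.
\end{la}

\begin{proof}
Fix a scheme for $\Lambda'_n$, and put $c=\max_xh(x)$ and $Z=\{k_1,k_2,S\}$. Order the pawns uniformly at random as $p_1,\dots,p_{2n+1}$, and let $B_j=\{p_1,\dots,p_j\}$. For $0\le j\le2n$ let $a_j$ and $b_j$ be the expected values of $h(p_{j+1}|B_j)$ and $h(p_{j+1}|B_jZ)$. Since conditioning does not increase entropy, both sequences are nonincreasing and $a_j\ge b_j\ge0$. Moreover
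\begin{equation*}
\sum_{j=0}^{2n}(a_j-b_j)=h(Q)-h(Q|Z)\le h(Z)\le2c+1.
\end{equation*}

For $j=0,n,2n$, let $Y$ be $\{k_1\}$, $\{k_2\}$, $\emptyset$, respectively. Then $B_jY$ is unqualified and $B_{j+1}Y$ is qualified, so by (\ref{eq:pivot})
\begin{equation*}
h(p_{j+1}|B_j)\ge h(p_{j+1}|B_jYS)+1\ge h(p_{j+1}|B_jZ)+1.
\end{equation*}
These three cases give $b_0\le c-1$, $a_n-b_n\ge1$ and $a_{2n}\ge1$.

By monotonicity, $a_j-b_j\ge a_n-b_0$ for $0\le j<n$, and $a_j-b_j\ge a_{2n}-b_n$ for $n\le j<2n$. Therefore
\begin{equation*}
2c+1\ge n\bigl((a_n-b_n)+a_{2n}-b_0\bigr)\ge n(3-c),
\end{equation*}
which gives $c\ge(3n-1)/(n+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
If $a+b\le d$, then $\lceil a/2\rceil+\lceil b/2\rceil\le\lfloor d/2\rfloor+1$. Applying Lemma \ref{la:pairs} in both directions gives the bound on $\Delta_d$, and taking $\Gamma$ ideal gives the bound on $\rho_d$.

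The structures $\Gamma_n$ are at distance one from ideal structures, and $\sigma(\Gamma_n)\to2$ by (\ref{eq:MB}). This gives equality for $d=1$. The structures $\Lambda'_n$ are at distance two from ideal structures, and the bound of Lemma \ref{la:two} tends to $3$. Hence
\begin{equation*}
\Delta_2=\Delta_3=2\qquad\text{and}\qquad\rho_2=\rho_3=\frac13.\qedhere
\end{equation*}
\end{proof}

\end{document}
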